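\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{Tail convergence rates, ordering and single crossing for the bivariate skew normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask what the rates of decay of tail dependence say about the bivariate skew normal at finite levels. If two such distributions each satisfy the equal-skewness condition $\theta_1=\theta_2$, their copulas are pointwise ordered unless the lower and upper rates rank them in opposite ways. In that case their tail dependence functions cross exactly once. For unequal skewness, the tail exponents taken in all directions still decide the order, provided that in neither distribution is a $\theta_i$ opposite in sign to the skewness of the $i$th margin. The order then reduces to explicit inequalities. Without this proviso there are skew normal copulas which cross although their tail exponents are strictly ordered in every direction.
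\end{abstract}

\section{Introduction}

Let $\mathbf{X}=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. Its lower tail dependence function is
\[
\lambda_L(u)=P(X_1\le F_1^{-1}(u)\mid X_2\le F_2^{-1}(u))=C(u,u)/u,\qquad 0<u<1 .
\]
If $\lambda_L(u)=u^{\kappa_L-1}L(u)$ with $L$ slowly varying at $0$, then $\kappa_L$ is the lower tail order (Ledford and Tawn, 1997; Hua and Joe, 2011). The upper tail order $\kappa_U$ is the lower tail order of $-\mathbf{X}$.

The concordance order $C\le C'$, meaning $C(\bu)\le C'(\bu)$ for all $\bu$, forces $\kappa_L\ge\kappa_L'$ and $\kappa_U\ge\kappa_U'$. Here and below, primes refer to a second distribution. For general copulas, one can only expect tail information to give a comparison near a corner of the square; see Siburg and Strothmann (2024) and Siburg (2026). The normal copula $G_r$ with correlation $r$ is an exception for a simple reason. Both its tail orders equal $2/(1+r)$, and it increases with its single parameter (Plackett, 1954; Slepian, 1962).

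We write $\mathbf{X}\sim SN_2(\bt,R)$ for the skew normal distribution of Azzalini and Dalla Valle (1996), whose density is
\[
f(\bx)=2\phi_2(\bx,R)\,\Phi(\bt^T\bx),\qquad R=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right),\quad |\rho|<1,\quad \bt\in\R^2 .
\]
Here $\phi_2(\cdot,R)$ is the $N(\mathbf{0},R)$ density, and $\phi,\Phi$ will denote the standard normal density and distribution function. For $\theta_1=\theta_2=\theta$, Fung and Seneta (2015, Theorem 2 and Corollary 1) found the exact asymptotics in both tails. Their result gives, for $\theta\ge0$,
\begin{equation}\label{FS}
\kappa_L=\frac{2}{1+\psi},\qquad \kappa_U=\frac{2}{1+\rho},\qquad \psi=\frac{\rho-\theta^2(1-\rho^2)}{1+\theta^2(1-\rho^2)},
\end{equation}
with $\kappa_L$ and $\kappa_U$ interchanged for $\theta<0$. Tail asymptotics under unequal skewness were studied by Beranger, Padoan and Sisson (2017), Joe and Li (2019) and Fung and Seneta (2022).

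The equal-skewness family has two parameters, and (\ref{FS}) attaches two rates to it. This suggests the question of the present paper: \emph{do the rates decide which of two skew normal distributions is the more dependent at every level?}

The closest non-asymptotic work concerns rank correlations. Heinen and Valdesogo (2022) compare Kendall's tau and Spearman's rho of the skew normal with those of the normal, and Lu (2024) studies how they move with the skewness. The concordance order is stronger, since it orders all measures of concordance together. Integral stochastic orders between skew normal vectors have also been studied, for instance by Pu, Balakrishnan and Yin (2021). The dependence orders among these require equal margins, whereas a change of skewness changes the margins. Ansari and R\"uschendorf (2021) give sufficient conditions for ordering general factor copulas. We know of no earlier criterion for ordering two skew normal copulas of different marginal skewness, and no bound on the number of their crossings.

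The answer has three parts.
\begin{enumerate}
\item Under equal skewness, $C\le C'$ if and only if $\kappa_L\ge\kappa_L'$ and $\kappa_U\ge\kappa_U'$. When the two tails disagree, $\lambda_L(u)$ and $\lambda_L'(u)$ cross exactly once. Hence the values of $\lambda_L(u)$ at any two levels determine $(\rho,\theta)$.
\item Call the skewness \emph{coherent} if
\begin{equation}\label{coh}
\theta_1(\theta_1+\rho\theta_2)\ge0\quad\text{and}\quad\theta_2(\theta_2+\rho\theta_1)\ge0 .
\end{equation}
This holds, for example, whenever $\rho\theta_1\theta_2\ge0$ or $|\theta_1|=|\theta_2|$. Two coherent copulas are ordered if and only if their tail exponents in all directions are ordered, and this amounts to at most two explicit inequalities.
\item The last statement is false if even one of the two copulas is allowed not to be coherent. We do not characterise the order for such pairs.
\end{enumerate}

Section 2 finds the derivative of the copula with respect to its parameters. Section 3 describes the tail exponents. The results above are proved in Section 4.

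\section{Variation of the copula with its parameters}

We use the mixture representation (Azzalini and Capitanio, 1999)
\[
\mathbf{X}\overset{d}{=}\ba V+\mathbf{Z},\qquad \ba=\frac{R\bt}{\sqrt{1+\bt^TR\bt}},\qquad \Psi=R-\ba\ba^T,
\]
in which $V$ is half normal and independent of $\mathbf{Z}\sim N(\mathbf{0},\Psi)$. Put
\[
\sigma_i=\sqrt{1-\alpha_i^2},\qquad \lambda_i=\frac{\alpha_i}{\sigma_i},\qquad \psi=\psi(\rho,\ba)=\frac{\rho-\alpha_1\alpha_2}{\sigma_1\sigma_2}.
\]
Then $\lambda_i$ is the skewness parameter of $X_i$, and $\psi$ is the correlation of $\mathbf{Z}$, in agreement with (\ref{FS}). The family may be parametrised by $(\rho,\ba)$ with $\ba^TR^{-1}\ba<1$, or by $(\psi,\bl)\in(-1,1)\times\R^2$. We have $\Psi^{-1}=R^{-1}+\bt\bt^T$, and both $R^{-1}\ba$ and $\Psi^{-1}\ba$ are positive multiples of $\bt$. So, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{ai}
a_i=\frac{\alpha_j-\rho\alpha_i}{\sigma_i^2}=\sigma_j(\lambda_j-\psi\lambda_i)\quad\text{has the sign of }\theta_j .
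\end{equation}

The following theorem extends Plackett's identity to the skewness parameters, allowing for the movement of the quantiles.

\begin{Theorem}\label{T1}
Fix $\bu\in(0,1)^2$ and let $x_i=F_i^{-1}(u_i)$. Let $V_0,V_1,V_2$ be independent, with the conditional laws of $V$ given $\mathbf{X}=\bx$, given $X_1=x_1$ and given $X_2=x_2$ respectively, and put
\[
w_i=w_i(\bu)=E\exp(-V_0V_i/\sigma_i^2)\in(0,1),\qquad i=1,2 .
\]
As the parameters vary,
\begin{align}
dC(\bu)&=f(\bx)\Big\{d\rho-\sum_i a_iw_i\,d\alpha_i\Big\}\label{d1}\\
&=f(\bx)\Big\{\sigma_1\sigma_2\,d\psi+\sum_i a_i(1-w_i)\,d\alpha_i\Big\}.\label{d2}
\end{align}
If $\theta_1,\theta_2,\alpha_1,\alpha_2$ are positive, each $w_i$ is strictly decreasing in $u_1$ and in $u_2$.
\end{Theorem}

\begin{proof}
Let $Y_i=X_i/\sigma_i$ and $y_i=x_i/\sigma_i$. With $\Phi_2(\cdot\,;\psi)$ the standard bivariate normal distribution function,
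\[
C(\bu)=E\,\Phi_2(\by-\bl V;\psi),\qquad u_i=E\,\Phi(y_i-\lambda_iV).
\]
These expectations may be differentiated under the integral sign, and $y_i$ is a smooth function of $\lambda_i$. Let $g=\sigma_1\sigma_2f(\bx)$ be the density of $\mathbf{Y}$ at $\by$, and $g_1$ that of $Y_1$ at $y_1$. Plackett's identity states that $\partial\Phi_2/\partial\psi$ is the density of $\Phi_2$, so $\partial C/\partial\psi=g$.

The density of $V_1$ is $\pi(v)\propto\exp\{(\alpha_1x_1v-v^2/2)/\sigma_1^2\}$ for $v\ge0$. If $\mu$ is its mean, then $dy_1/d\lambda_1=\mu$, and at fixed $\psi$
\[
\frac{\partial C}{\partial\lambda_1}=g_1\int_0^\infty(\mu-v)\pi(v)\,\Phi\Big(\frac{y_2-\psi y_1-(\lambda_2-\psi\lambda_1)v}{\sqrt{1-\psi^2}}\Big)dv .
\]
The last factor is $P(Y_2\le y_2\mid Y_1=y_1,V=v)$. We integrate by parts, as in Stein (1986), using $S(v)=\int_v^\infty(s-\mu)\pi(s)\,ds$, which vanishes at $0$ and $\infty$. By Bayes' formula the result is
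\[
\frac{\partial C}{\partial\lambda_1}=(\lambda_2-\psi\lambda_1)\,g\,E\{S(V_0)/\pi(V_0)\}.
\]
Now $\int_v^\infty(s-\alpha_1x_1)\pi(s)\,ds=\sigma_1^2\pi(v)$, and in particular $\mu-\alpha_1x_1=\sigma_1^2\pi(0)$. Also $\pi(0)\pi(v+s)=\pi(v)\pi(s)e^{-vs/\sigma_1^2}$. Therefore
\[
S(v)=\sigma_1^2\Big\{\pi(v)-\pi(0)\int_0^\infty\pi(v+s)\,ds\Big\}=\sigma_1^2\pi(v)\big\{1-Ee^{-vV_1/\sigma_1^2}\big\}.
\]
Thus $\partial C/\partial\lambda_1=\sigma_1^3a_1(1-w_1)f(\bx)$, and similarly for $\lambda_2$. As $d\alpha_i=\sigma_i^3\,d\lambda_i$, this proves (\ref{d2}). Formula (\ref{d1}) follows from $d\rho=\sigma_1\sigma_2\,d\psi+\sum_ia_i\,d\alpha_i$.

Finally, the density of $V_0$ is proportional to $\exp\{v\ba^T\Psi^{-1}\bx-v^2(1+\ba^T\Psi^{-1}\ba)/2\}$. So $V_0$ increases strictly with $\bt^T\bx$ in the likelihood ratio order, as does $V_i$ with $\alpha_ix_i$. This gives the last assertion.
\end{proof}

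For a pair of signs $\ve=(\ve_1,\ve_2)$, say that the parameters, or the copula, are of \emph{type} $\ve$ if $\ve_i\theta_i\ge0$ and $\ve_i\alpha_i\ge0$ for $i=1,2$. Condition (\ref{coh}) says that there is at least one type. Reflecting $X_i$ changes the signs of $\theta_i,\alpha_i,\rho$ and $\psi$. One reflection reverses the concordance order, and two preserve it. Inequalities between vectors are meant coordinatewise.

\begin{Corollary}\label{C1}
\begin{enumerate}
\item[(a)] For fixed $\ba$ and $\bu\in(0,1)^2$, $C(\bu)$ is strictly increasing in $\rho$, equivalently in $\psi$.
\item[(b)] Let $C,C'$ be of type $(+,+)$. Then $C\le C'$ if $\rho=\rho'$ and $\ba'\le\ba$, and also if $\psi=\psi'$ and $\ba\le\ba'$.
\item[(c)] If $C$ is of type $\ve$, then $\ve_1\ve_2(\rho-\psi)\ge0$ and $G_{\min(\rho,\psi)}\le C\le G_{\max(\rho,\psi)}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) is read from (\ref{d1}). By (\ref{ai}), the parameters of type $(+,+)$ have $a_1,a_2\ge0$. They form a convex set of $\ba$ for fixed $\rho$, and a convex set of $\bl$ for fixed $\psi$. Integrating (\ref{d1}) or (\ref{d2}) along a segment gives (b). Taking one skewness vector to be zero gives $G_\psi\le C\le G_\rho$ for type $(+,+)$, and (c) follows by reflection.
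\end{proof}

\section{Asymptotic behaviour of the quadrant probabilities}

A point $\bu\in(0,1)^2$ divides the square into four quadrants, with probabilities
\[
P^\ve(\bu)=P\big(\ve_i\{F_i(X_i)-u_i\}\ge0,\ i=1,2\big).
\]
For two copulas and every $\ve$,
\begin{equation}\label{four}
\ve_1\ve_2\{P'^{\ve}(\bu)-P^\ve(\bu)\}=C'(\bu)-C(\bu).
\end{equation}
We define the \emph{tail exponent} in the direction $\bxi\in\R^2$ as the rate of growth of the log odds ratio:
\begin{equation}\label{ell}
\ell(\bxi)=\lim_{t\to\infty}\frac{2}{t^2}\sum_\ve\ve_1\ve_2\log P^\ve\big(\Phi(t\xi_1),\Phi(t\xi_2)\big).
\end{equation}
For instance, $\ell(-1,-1)=2-\kappa_L$ and $\ell(1,1)=2-\kappa_U$. By (\ref{four}), $C\le C'$ implies $\ell\le\ell'$.

We compute $\ell$ from a limit set, in the manner of Nolde and Wadsworth (2022), but on the normal scale. Let
\begin{equation}\label{I}
I(\bx)=\bx^TR^{-1}\bx+\min(\bt^T\bx,0)^2=\min_{v\ge0}\big\{v^2+(\bx-\ba v)^T\Psi^{-1}(\bx-\ba v)\big\}.
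\end{equation}
The two forms agree because the unconstrained minimum is $\bx^TR^{-1}\bx$, attained at a $v$ with the sign of $\bt^T\bx$. Define $\bx(\bxi)$ by $x_i=\xi_i$ if $\alpha_i\xi_i\ge0$, and $x_i=\sigma_i\xi_i$ otherwise. The limit set is
\[
K=\{\bxi: I(\bx(\bxi))\le1\}.
\]
Say that $\bz$ \emph{$\ve$-dominates} $\bxi$ if $\ve_i(z_i-\xi_i)\ge0$ for $i=1,2$. For a set $A$, write $A^\ve$ for the set of points which are $\ve$-dominated by some point of $A$.

\begin{Theorem}\label{T2}
\begin{enumerate}
\item[(a)] The limit (\ref{ell}) exists, locally uniformly in $\bxi$. It is positively homogeneous of degree two, and jointly continuous in $\bxi$ and the parameters.
\item[(b)] We have $\ell\le\ell'$ if and only if
\begin{equation}\label{incl}
K\subset K'^{++},\qquad K\subset K'^{--},\qquad K'\subset K^{-+},\qquad K'\subset K^{+-}.
\end{equation}
\item[(c)] For fixed $\ba$ and $\bxi\ne\mathbf{0}$, $\ell(\bxi)$ is strictly increasing in $\rho$.
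\item[(d)] If $C$ is of type $\ve$ and $\mathbf{e}_1,\mathbf{e}_2$ are the unit coordinate vectors, then
\[
\ell(\ve_i\mathbf{e}_i)=\frac{\rho|\rho|}{1-\rho^2},\qquad \ell(-\ve_i\mathbf{e}_i)=\frac{\psi|\psi|}{1-\psi^2},\qquad i=1,2 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We have $-2t^{-2}\log f(t\bx)\to I(\bx)$ locally uniformly, and $f\le2\phi_2(\cdot,R)$. Laplace's principle gives $-2t^{-2}\log P(\mathbf{X}\in tA)\to\min_AI$ for every closed quadrant or half-plane $A$. By the second form in (\ref{I}), the minimum of $I$ on the line $x_i=s$ is $s^2$ if $\alpha_is\ge0$, and $s^2/\sigma_i^2$ otherwise. Hence $F_i^{-1}(\Phi(t\xi_i))/t\to x_i(\bxi)$. Put
\[
J^\ve(\bxi)=\min\{I(\bx):\bx\ \text{$\ve$-dominates}\ \bx(\bxi)\}.
\]
This is homogeneous of degree two, and continuous in $\bxi$ and the parameters. Quadrant probabilities are monotone in each coordinate of the corner, so
\[
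-2t^{-2}\log P^\ve(\Phi(t\xi_1),\Phi(t\xi_2))\to J^\ve(\bxi)
\]
locally uniformly. Thus $\ell=-\sum_\ve\ve_1\ve_2J^\ve$, which proves (a).

Fix $\bxi$ and let $t\to\infty$ along a sequence on which (\ref{four}) has constant sign. We find that the four numbers $\ve_1\ve_2\{J^\ve(\bxi)-J'^{\ve}(\bxi)\}$ are all nonnegative or all nonpositive. Their sum is $\ell'(\bxi)-\ell(\bxi)$. Part (b) follows by homogeneity, since $\{J^\ve\le1\}=K^\ve$.

The function $I$ is convex and differentiable. Hence $\max_\ve J^\ve(\bxi)=I(\bx(\bxi))$, and the maximum is attained when $\ve$ carries the signs of the gradient of $I$ at $\bx(\bxi)$.

For (c), $\ell(\bxi)$ is nondecreasing in $\rho$ by Corollary \ref{C1}(a). If it were constant on an interval, so would be each $J^\ve(\bxi)$, and therefore $I(\bx)$ at the fixed point $\bx=\bx(\bxi)\ne\mathbf{0}$. But $I(\bx)$ equals $\bx^TR^{-1}\bx$ or $\bx^T\Psi^{-1}\bx$. Setting either equal to a positive constant gives a quadratic equation in $\rho$, so this is impossible.

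For (d), by symmetry take $\ve=(+,+)$ and $i=2$. At $\bxi=\mathbf{e}_2$ the two lower quadrants contain the origin, so their $J$ vanishes. The two upper quadrants form the half-plane $x_2\ge1$, so the smaller of their two values is $1$. The larger is $I(\mathbf{e}_2)=1/(1-\rho^2)$, and the gradient there has the signs of $(-\rho,1)$. This gives the first formula. At $\bxi=-\mathbf{e}_2$ the same argument applies with $I(-\sigma_2\mathbf{e}_2)=1/(1-\psi^2)$ and gradient signs $(\psi,-1)$.
\end{proof}

Put $Q_r(\bz)=z_1^2+(z_2-rz_1)^2/(1-r^2)$. The limit set of $G_r$ is the ellipse
\begin{equation}\label{Er}
E_r=\{Q_r\le1\}=\Big\{\bz\in[-1,1]^2:\ |r-z_1z_2|\le\sqrt{(1-z_1^2)(1-z_2^2)}\Big\},
\end{equation}
so (\ref{incl}) holds for $K=E_r$ and $K'=E_{r'}$ when $r\le r'$. For any skew normal with $\ba\ge\mathbf{0}$, (\ref{I}) shows that $K$ consists of the points
\begin{equation}\label{K}
\xi_i=\min(y_i,x_i),\quad\text{where}\quad x_i=\sigma_iy_i,\quad \by=\bz+\bl v,\quad v\ge0,\quad v^2+Q_\psi(\bz)\le1 .
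\end{equation}
Here $\bx=\bx(\bxi)$, and $\bx\in E_\rho$.

\section{Main results}

We begin with the crossing property. Call $C$ \emph{one-signed} if $\theta_1,\theta_2,\alpha_1,\alpha_2$ are all positive, all negative or all zero. Write $\bu\prec\bv$ if $\bu\le\bv$ and $\bu\ne\bv$.

\begin{Theorem}\label{T3}
Let $C,C'$ be one-signed, with $\ba\prec\ba'$, and let $\bu\prec\bv$ be points of $(0,1)^2$. If $C(\bu)\le C'(\bu)$, then $C(\bv)<C'(\bv)$.
\end{Theorem}

\begin{proof}
It suffices to show that
\begin{equation}\label{star}
C(\bu)=C'(\bu)\quad\Rightarrow\quad C(\bv)<C'(\bv)\ \text{for }\bv\succ\bu,\qquad C(\bv)>C'(\bv)\ \text{for }\bv\prec\bu .
\end{equation}
Indeed, suppose $C(\bu)<C'(\bu)$ but $C(\bv)\ge C'(\bv)$ with $\bu\prec\bv$. The copulas then agree somewhere on the segment from $\bu$ to $\bv$, and (\ref{star}) fails at that point.

Suppose first that $\ba\ge\mathbf{0}$. We join $C'$ to $C$ by copulas $C^*$ which all take the same value at $\bu$. Move $\ba^*$ from $\ba'$ straight towards the origin for as long as $\ba^*\ge\ba$. One coordinate, say the second, has then reached that of $\ba$. On a second leg, if one is needed, lower $\alpha_1^*$ to $\alpha_1$. Let $\rho^*$ start at $\rho'$ and solve
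\[
d\rho^*=\sum_ia_i^*w_i^*(\bu)\,d\alpha_i^* .
\]
By (\ref{d1}), $C^*(\bu)$ is constant. While $a_1^*,a_2^*>0$, the value $\rho^*$ falls, and $\psi^*$ rises by (\ref{d2}). Corollary \ref{C1}(c) then gives $\psi'\le\psi^*\le\rho^*\le\rho'$. So the solution stays in a compact part of the parameter set and can be continued.

We check that $a_1^*,a_2^*$ remain positive while $\ba^*\neq\mathbf{0}$. The two conditions read $\rho^*<\alpha_2^*/\alpha_1^*$ and $\rho^*<\alpha_1^*/\alpha_2^*$. Both ratios are constant on the first leg, and the first ratio rises on the second leg. So only $a_2^*$ could vanish, and only on the second leg, which occurs only if $C$ has positive skewness. At the first such point,
\[
\psi^*=\lambda_1^*/\lambda_2\ge\lambda_1/\lambda_2>\psi ,
\]
the last step because $\theta_1>0$. The parameters $(\psi,\bl^*)$ are then of type $(+,+)$, and parts (b) and (a) of Corollary \ref{C1} give $C(\bu)<C^*(\bu)$. This is a contradiction. Hence the solution reaches $\ba^*=\ba$, and there $\rho^*=\rho$ by Corollary \ref{C1}(a).

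Now traverse this path from $C$ to $C'$, so that $d\alpha_i^*\ge0$, and apply (\ref{d1}) at $\bv$. With $\bx^*$ the vector of quantiles at $\bv$,
\[
dC^*(\bv)=f^*(\bx^*)\sum_ia_i^*\{w_i^*(\bu)-w_i^*(\bv)\}\,d\alpha_i^* .
\]
By the last assertion of Theorem \ref{T1}, in the interior of each leg this is positive for $\bv\succ\bu$ and negative for $\bv\prec\bu$. This proves (\ref{star}).

The case $\ba'\le\mathbf{0}$ follows by reflecting both coordinates. In the remaining case $\ba$ is negative and $\ba'$ is positive. Choose $r$ with $G_r(\bu)=C(\bu)$, which is possible by Corollary \ref{C1}(c), and apply (\ref{star}) to the pairs $(C,G_r)$ and $(G_r,C')$.
\end{proof}

Under equal skewness every copula is one-signed, and any two vectors $\ba$ are comparable. The rates (\ref{FS}) then describe the comparison completely.

\begin{Theorem}\label{T4}
Let $\theta_1=\theta_2=\theta$ and $\theta_1'=\theta_2'=\theta'$, with $(\rho,\theta)\ne(\rho',\theta')$.
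\begin{enumerate}
\item[(a)] We have $C\le C'$ if and only if $\kappa_L\ge\kappa_L'$ and $\kappa_U\ge\kappa_U'$. In that case $C<C'$ throughout $(0,1)^2$.
\item[(b)] If $\kappa_L<\kappa_L'$ and $\kappa_U>\kappa_U'$, there is $u_0\in(0,1)$ such that $\lambda_L(u)>\lambda_L'(u)$ on $(0,u_0)$ and $\lambda_L(u)<\lambda_L'(u)$ on $(u_0,1)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $\alpha=\alpha_1=\alpha_2$, $r_L=2/\kappa_L-1$ and $r_U=2/\kappa_U-1$. Since $1-\rho=(1-\alpha^2)(1-\psi)$, (\ref{FS}) gives
\begin{equation}\label{ratio}
\frac{1-r_U}{1-r_L}=(1-\alpha^2)^{\operatorname{sgn}\alpha}.
\end{equation}
The right-hand side decreases strictly from $\infty$ to $0$ on $-1<\alpha<1$. Also $\psi=\min(r_L,r_U)$ and $\rho=\max(r_L,r_U)$. So $(\rho,\theta)\mapsto(r_L,r_U)$ is a homeomorphism onto $(-1,1)^2$, with smooth inverse off the diagonal.

Let $w=(w_1+w_2)/2$. As $a_1=a_2$, adding $1-w$ times (\ref{d1}) to $w$ times (\ref{d2}) eliminates $d\alpha$:
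\[
dC(\bu)=f(\bx)\{(1-w)\,d\rho+w(1-\alpha^2)\,d\psi\}.
\]
Hence $C(\bu)$ is strictly increasing in $r_L$ and in $r_U$ on each side of the diagonal, and by continuity on the whole square. This proves (a), the necessity being clear.

In (b), (\ref{ratio}) shows that $\alpha<\alpha'$. The tail orders show that $C'(u,u)-C(u,u)$ is negative near $0$ and positive near $1$. By Theorem \ref{T3} it has exactly one zero.
\end{proof}

With unequal skewness there are three parameters, and we use the exponents in all directions.

\begin{Theorem}\label{T5}
Let $C$ and $C'$ be coherent, of types $\ve$ and $\ve'$. Then $C\le C'$ if and only if $\ell\le\ell'$. Both are equivalent to the following condition, in which $m_i$ is whichever of $\alpha_i,\alpha_i'$ is nearer to zero:
\begin{enumerate}
\item[(a)] if $\ve=\ve'$ and $\ve_1=\ve_2$: \ $\rho\le\rho'$ and $\psi(\rho,\bmm)\le\psi'$;
\item[(b)] if $\ve=\ve'$ and $\ve_1\ne\ve_2$: \ $\rho\le\rho'$ and $\psi\le\psi(\rho',\bmm)$;
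\item[(c)] if $\ve\ne\ve'$: \ $\max(\rho,\psi)\le\min(\rho',\psi')$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We know that $C\le C'$ implies $\ell\le\ell'$. In each case we show that the condition implies $C\le C'$, and that $\ell\le\ell'$ implies the condition.

In case (c), the first implication is Corollary \ref{C1}(c). Suppose $\ell\le\ell'$. Theorem \ref{T2}(d), at an index where the types differ, gives $\rho\le\psi'$ and $\psi\le\rho'$. If the types agree at the other index, it also gives $\rho\le\rho'$ and $\psi\le\psi'$. If not, $\rho-\psi$ and $\rho'-\psi'$ are both nonnegative or both nonpositive, by Corollary \ref{C1}(c). Either way the condition holds.

Reflections reduce (a) and (b) to $\ve=\ve'=(+,+)$. We first note that if $\rho\le\rho'$, then $(\rho,\bmm)$ is a valid parameter of type $(+,+)$. For $\rho>0$ and $i\ne j$ we have $\alpha_i\ge\rho\alpha_j\ge\rho m_j$ and $\alpha_i'\ge\rho'\alpha_j'\ge\rho m_j$. Thus $m_i\ge\rho m_j$, which is trivial for $\rho\le0$. So $R^{-1}\bmm\ge\mathbf{0}$, and
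\[
\ba^TR^{-1}\ba-\bmm^TR^{-1}\bmm=(\ba-\bmm)^TR^{-1}(\ba+\bmm)\ge0 .
\]
Write $\psi_m=\psi(\rho,\bmm)$.

Suppose the condition holds. Starting from $C$, lower $\ba$ to $\bmm$ with $\rho$ fixed. Then raise $\bmm$ to $\ba'$ with $\psi$ fixed at $\psi_m$. Finally raise $\psi_m$ to $\psi'$. The parameters $(\psi_m,\bl')$ are of type $(+,+)$ by (\ref{ai}), since $\psi_m\le\psi'$. By Corollary \ref{C1} no step decreases the copula, so $C\le C'$.

Conversely, let $\ell\le\ell'$. Theorem \ref{T2}(d) gives $\rho\le\rho'$ and $\psi\le\psi'$, which settles the cases $\bmm=\ba$ and $\bmm=\ba'$. Otherwise we may assume $\alpha_1<\alpha_1'$ and $\alpha_2>\alpha_2'$, so that $\bmm=(\alpha_1,\alpha_2')^T$.

If $m_1>0$, let $\bp$ be a positive multiple of $(-m_2,m_1)^T$. If $m_1=0$, then $\rho\le0$ because $\alpha_1\ge\rho\alpha_2$, and we take $\bp=(-1,0)^T$. Normalise so that $\bp^TR\bp=1$, and put $\bx=R\bp$. In both cases $\bmm^T\bp=0$ and $x_1\le0\le x_2$. The point $\bx$ is the only maximiser of $\by\mapsto\bp^T\by$ on $E_\rho$, so no other point of $E_\rho$ can $(-,+)$-dominate it. Moreover $\bx=(R-\bmm\bmm^T)\bp$, whence
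\[
\bz=(x_1/\sigma_1,\ x_2/\sigma_2')^T\in E_{\psi_m}.
\]

Suppose that $\psi'<\psi_m$. By (\ref{Er}), the function $z_1z_2+\{(1-z_1^2)(1-z_2^2)\}^{1/2}$ is at least $\psi_m$ at $\bz$, and it equals $-1$ at $(-1,1)$. So it equals $\psi'$ at some point $\bz'\ne\bz$ of the segment between them, and $\bz'\in E_{\psi'}$. By (\ref{K}) with $v=0$, the point $\bxi'=(z_1',\sigma_2'z_2')^T$ lies in $K'$. The map $\bx(\cdot)$ belonging to $C$ sends it to $(\sigma_1z_1',\sigma_2'z_2')^T$, which $(-,+)$-dominates $\bx$ and differs from it. As $\bx(K)\subset E_\rho$, we conclude that $\bxi'\notin K^{-+}$. This contradicts (\ref{incl}).
\end{proof}

The coherence assumption in Theorem \ref{T5} cannot be removed.

\begin{Theorem}\label{T6}
There is a nonempty open set of pairs of parameters for which $\ell(\bxi)<\ell'(\bxi)$ for all $\bxi\ne\mathbf{0}$, and yet $C(\bu)>C'(\bu)$ for some $\bu$. For these pairs, $C<C'$ at all points of $(0,1)^2$ outside a compact subset. The set contains pairs in which $C$ is coherent.
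\end{Theorem}

\begin{proof}
We construct a pair with $\ell\le\ell'$ whose exponents tie in one direction, where the constant factors are ordered the wrong way. A perturbation then removes the tie. Let
\[
\bze=(\tfrac45,\tfrac35)^T,\quad \bb=(\tfrac35,\tfrac8{15})^T,\quad \Psi=\bze\bze^T+\bb\bb^T,\quad \Psi'=\bze\bze^T+\eta\,\bb\bb^T,\quad 0<\eta<1 .
\]
Put $\alpha_i=\sqrt{1-\Psi_{ii}}$ and $R=\Psi+\ba\ba^T$, and likewise for the primed quantities. Then
\[
\alpha_1=0,\qquad \sigma_2^2=\tfrac{29}{45},\qquad \rho=\tfrac45,\qquad \psi^2=\tfrac{144}{145}.
\]
The vector $\bt$ is a positive multiple of $(-\rho,1)^T$, so $C$ is coherent. As $\eta\to0$,
\[
(\sigma_1',\sigma_2')\to(\tfrac45,\tfrac35),\quad \ba'\to(\tfrac35,\tfrac45)^T,\quad \bl'\to(\tfrac34,\tfrac43)^T,\quad \rho'\to\tfrac{24}{25},\quad \psi'\to1 .
\]
Put $k=\{1-\psi^2+(\lambda_2-\psi\lambda_1)^2\}^{1/2}$ and $\bp=(8,-9)^T$. We have $k^2=81/145$, $k'\to7/12$ and $\ba'^T\bp\to-12/5$. So for small $\eta$,
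\begin{equation}\label{small}
\rho<\rho',\quad \psi<\psi',\quad \sigma_2'<\sigma_2,\quad k'<k,\quad \lambda_1'<\psi'\lambda_2',\quad \ba'^T\bp<0 .
\end{equation}
We verify the four inclusions (\ref{incl}), using (\ref{small}) and the notation of (\ref{K}).

\emph{(i) $K\subset K'^{++}$.} Since $\bxi\le\bx$, we have $K\subset E_\rho^{++}\subset E_{\rho'}^{++}$. Each point of $E_{\rho'}$ is $(+,+)$-dominated by a boundary point $R'\bq$ with $\bq\ge\mathbf{0}$. Such a point has nonnegative coordinates and satisfies $\bt'^TR'\bq\ge0$, so it lies in $K'$.

\emph{(ii) $K\subset K'^{--}$.} A point of $K$ has $\xi_1=z_1$. It is $(-,-)$-dominated by $\bz$ if $y_2\le0$, and by $(-1,-\psi)$ otherwise. So $K\subset E_\psi^{--}\subset E_{\psi'}^{--}$. Taking $v=0$ in (\ref{K}) shows that $E_{\psi'}\subset K'^{--}$.

\emph{(iii) $K'\subset K^{-+}$.} Take $\bxi\in K'$, and suppose first that $y_1\le0$. Then $z_1\le y_1=\xi_1\le0$. The number $n=(z_2-\psi'z_1)/\sqrt{1-\psi'^2}$ satisfies $n^2+v^2\le1-y_1^2$. By the Cauchy--Schwarz inequality and (\ref{small}),
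\[
y_2=\psi'y_1+\sqrt{1-\psi'^2}\,n+(\lambda_2'-\psi'\lambda_1')v\le\psi y_1+k\sqrt{1-y_1^2}=:y_2^* .
\]
Since $\lambda_1=0$, the pair $(y_1,y_2^*)$ occurs in the representation (\ref{K}) of $K$. As $\sigma_2'<\sigma_2$, the corresponding point of $K$ $(-,+)$-dominates $\bxi$.

Suppose next that $y_1>0$. Then $\xi_1=x_1>0$ and $\xi_2\le x_2$, where $\bx\in E_{\rho'}\subset E_\rho^{-+}$. The upper boundary of $E_\rho$ rises over $[-1,\rho]$. So $\bx$ is $(-,+)$-dominated by a point $\bx^*$ of that boundary with $x_1^*\ge0$. Then $\bx^*\ge\mathbf{0}$ and $\bt^T\bx^*\ge0$, so $\bx^*\in K$.

\emph{(iv) $K'\subset K^{+-}$.} Let $B=\{\bx:\bx^T\Psi^{-1}\bx\le1\}$. Since $\sigma_1=1$, taking $v=0$ in (\ref{K}) shows that $E_\psi$ and $B$ both lie in $K^{+-}$. Take $\bxi\in K'$. If $y_2\le0$, then $z_2\le y_2=\xi_2\le0$ and
\[
\xi_1\le y_1=\psi'y_2+(z_1-\psi'z_2)-(\psi'\lambda_2'-\lambda_1')v\le\psi'y_2+\sqrt{(1-\psi'^2)(1-y_2^2)} .
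\]
Thus $\bxi\in E_{\psi'}^{+-}\subset E_\psi^{+-}$.

If $y_2>0$, then $\xi_1\le x_1$ and $\xi_2=x_2$, so it is enough to show that $\{I'\le1\}\subset B^{+-}$. Comparing support functions by means of (\ref{I}), we need
\[
\bq^T\Psi'\bq+\max(\ba'^T\bq,0)^2\le\bq^T\Psi\bq\qquad\text{for } q_1\ge0\ge q_2 .
\]
When $\ba'^T\bq\le0$ this holds because $\Psi-\Psi'$ is positive semidefinite. Otherwise we may take $\bq=(1,-s)^T$ with $0\le s<\alpha_1'/\alpha_2'$. The left side minus the right side is then $\alpha_2^2s^2-2(\rho'-\rho)s$. This convex function vanishes at $0$, and it is nonpositive at $\alpha_1'/\alpha_2'$ by the previous case. It is therefore nonpositive in between.

Hence $\ell\le\ell'$. Now put $\bu_t=(\Phi(t\zeta_1),\Phi(t\zeta_2))$, and let $\bx$ be the vector of quantiles at $\bu_t$. When $\alpha_i>0$ we have $1-F_i(x)\sim2\Phi(-x)$ as $x\to\infty$. So $\bx=t\bze+\mathbf{c}/t+o(1/t)$, where $c_i=(\log2)/\zeta_i$ if $\alpha_i>0$, and $c_i=0$ if $\alpha_i=0$. Since $\bp^T\bze=1$ and $\bp^T\bb=0$, we have $\Psi^{-1}\bze=\Psi'^{-1}\bze=\bp$. The mixture representation gives
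\[
P^{+-}(\bu_t)=\int_{(0,\infty)^3}2\phi(v)\,\phi_2(\bx+\mathbf{h},\Psi)\,ds_1\,ds_2\,dv,\qquad \mathbf{h}=(s_1,-s_2)^T-\ba v .
\]
Rescale the three variables by $1/t$. We have $\phi_2(\bx+\mathbf{h},\Psi)\le\phi_2(\bx,\Psi)\exp(-\mathbf{h}^T\Psi^{-1}\bx)$, with $p_1>0>p_2$ and $\ba^T\bp<0$. Dominated convergence therefore yields
\[
P^{+-}(\bu_t)\sim\frac{\phi(0)\exp(-t^2/2-\bp^T\mathbf{c})}{\pi\sqrt{\det\Psi}\ |p_1p_2|\,|\ba^T\bp|\,t^3},\qquad t\to\infty .
\]
The same formula holds for $C'$. Here $\det\Psi'=\eta\det\Psi$ and $\bp^T(\mathbf{c}'-\mathbf{c})=10\log2$, so
\[
\lim_{t\to\infty}\frac{P'^{+-}(\bu_t)}{P^{+-}(\bu_t)}=\frac{2^{-10}}{\sqrt\eta}\cdot\frac{\ba^T\bp}{\ba'^T\bp}.
\]
Fix $\eta$ so small that (\ref{small}) holds and this limit exceeds $1$. By (\ref{four}), we may fix $t$ with $C(\bu_t)>C'(\bu_t)$.

Finally, increase $\rho'$ slightly with $\ba'$ fixed. The inequality at $\bu_t$ persists, and Theorem \ref{T2}(c) gives $\ell<\ell'$ away from the origin. Both properties are open in the parameters, by Theorem \ref{T2}(a) and compactness of the unit circle. The convergence in (\ref{ell}) is uniform on that circle. So outside a compact subset of $(0,1)^2$ the odds ratio of $C$ is less than that of $C'$, which by (\ref{four}) means $C<C'$.
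\end{proof}

We close with two consequences for the equal-skewness family. The first is the identification condition needed to fit the model by matching tail dependence at finite levels, as is done for other copulas by Oh and Patton (2013). The second shows how the two rates in (\ref{FS}) are joined.

\begin{Corollary}
Let $\mathbf{X}\sim SN_2(\bt,R)$ with $\theta_1=\theta_2=\theta$.
\begin{enumerate}
\item[(a)] For any fixed $0<u_1<u_2<1$, the values $\lambda_L(u_1)$ and $\lambda_L(u_2)$ determine $(\rho,\theta)$ within this family.
\item[(b)] Define the implied normal correlation $r(\bu)$ on $(0,1)^2$ by $C(\bu)=G_{r(\bu)}(\bu)$. If $\theta>0$, it is strictly increasing in both arguments, and $r(u,u)$ rises from $\psi$ to $\rho$ as $u$ runs over $(0,1)$. If $\theta<0$, it is strictly decreasing, and $r(u,u)$ falls from $\rho$ to $\psi$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By Theorem \ref{T4}, two distinct parameter pairs give tail dependence functions which agree at no more than one level. This is (a).

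For (b), let $\theta>0$. Theorem \ref{T3}, applied to $G_{r(\bu)}$ and $C$, gives $r(\bu)<r(\bv)$ for $\bu\prec\bv$. Theorem \ref{T4}(a) gives $\psi<r(\bu)<\rho$, and by Theorem \ref{T4}(b) every value in $(\psi,\rho)$ is taken on the diagonal. The case $\theta<0$ follows by passing to $-\mathbf{X}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} Ansari, J. and R\"uschendorf, L., 2021. Sklar's theorem, copula products, and ordering results in factor models. \emph{Dependence Modeling} \textbf{9}, 267--306.

\bibitem{AC} Azzalini, A. and Capitanio, A., 1999. Statistical applications of the multivariate skew normal distribution. \emph{Journal of the Royal Statistical Society: Series B} \textbf{61}, 579--602.

\bibitem{AD} Azzalini, A. and Dalla Valle, A., 1996. The multivariate skew-normal distribution. \emph{Biometrika} \textbf{83}, 715--726.

\bibitem{BPS} Beranger, B., Padoan, S.A. and Sisson, S.A., 2017. Models for extremal dependence derived from skew-symmetric families. \emph{Scandinavian Journal of Statistics} \textbf{44}, 21--45.

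\bibitem{FS15} Fung, T. and Seneta, E., 2015. Tail dependence convergence rate for the bivariate skew normal under the equal-skewness condition. arXiv:1502.06046.

\bibitem{FS22} Fung, T. and Seneta, E., 2022. Tail asymptotics for the bivariate skew normal in the general case. Preprint.

\bibitem{HV} Heinen, A. and Valdesogo, A., 2022. The Kendall and Spearman rank correlations of the bivariate skew normal distribution. \emph{Scandinavian Journal of Statistics} \textbf{49}, 1669--1698.

\bibitem{HJ} Hua, L. and Joe, H., 2011. Tail order and intermediate tail dependence of multivariate copulas. \emph{Journal of Multivariate Analysis} \textbf{102}, 1454--1471.

\bibitem{JL} Joe, H. and Li, H., 2019. Tail densities of skew-elliptical distributions. arXiv:1901.06038.

\bibitem{LT} Ledford, A.W. and Tawn, J.A., 1997. Modelling dependence within joint tail regions. \emph{Journal of the Royal Statistical Society: Series B} \textbf{59}, 475--499.

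\bibitem{Lu} Lu, Y., 2024. Kendall's tau and Spearman's rho for normal location-scale and skew-normal scale mixture copulas. arXiv:2412.20013.

\bibitem{NW} Nolde, N. and Wadsworth, J.L., 2022. Linking representations for multivariate extremes via a limit set. \emph{Advances in Applied Probability} \textbf{54}, 688--717.

\bibitem{OP} Oh, D.H. and Patton, A.J., 2013. Simulated method of moments estimation for copula-based multivariate models. \emph{Journal of the American Statistical Association} \textbf{108}, 689--700.

\bibitem{Pl} Plackett, R.L., 1954. A reduction formula for normal multivariate integrals. \emph{Biometrika} \textbf{41}, 351--360.

\bibitem{PBY} Pu, T., Balakrishnan, N. and Yin, C., 2021. An identity for expectations and characteristic function of matrix variate skew-normal distribution with applications to associated stochastic orderings. arXiv:2103.05197.

\bibitem{Si} Siburg, K.F., 2026. Comparing and measuring intermediate tail dependence. arXiv:2610.35325.

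\bibitem{SS} Siburg, K.F. and Strothmann, C., 2024. Multivariate tail dependence and local stochastic dominance. \emph{Journal of Multivariate Analysis} \textbf{201}, 105267.

\bibitem{Sl} Slepian, D., 1962. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} \textbf{41}, 463--501.

\bibitem{St} Stein, C., 1986. \emph{Approximate Computation of Expectations}. Hayward: Institute of Mathematical Statistics.

\end{thebibliography}
\end{document}
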